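# Anything Goes with Three Substitutes: Optimal Base-Stock Levels under Dynamic Pricing and Nonstationary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm sets prices and orders for substitutable products over a finite horizon, with additive demand errors, backlogging and linear costs. With two products, the optimal base-stock level of one is known to decrease in the overstock of the other. Song and Xue (2007) left open what happens with more products. We show that with three or more, the dependence is arbitrary. Fix a smooth concave demand model whose products are connected by substitution, however weakly; linear and multinomial logit demand are examples. Then every continuous map on a cube is, up to translation and an arbitrarily small error, the map from overstock levels to optimal first-period base-stock levels in some instance. The instances have time-invariant costs and errors that are independent across products and periods. They use nonstationary error distributions, a large market, a high backorder cost, and a horizon that depends on the map. For logit demand with freely chosen qualities and costs, we also prove a converse of the basic concavity theorem. With $n+2$ products, every concave nonincreasing function of $n$ inventories is approximately a value function on a cube, after translation and rescaling.

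**Keywords:** Inventory; Dynamic Pricing; Substitution; Comparative Statics; Inverse M-matrices; Multinomial Logit.

## 1 Introduction

Multi-product inventory models are hard to solve, so much of their value lies in qualitative rules. The most natural rule for substitutes says that a firm with too much of one product should stock less of the others.

Song and Xue (2007) studied this rule in a general model of joint pricing and replenishment. They showed that the model is concave in inventories and market shares. The optimal policy leaves some products unordered and raises the others to base-stock levels, which depend on the inventories of the unordered products. They called the statement that this dependence is decreasing *Property D*, and built their fast algorithm on it. They proved it for the dynamic problem with two products and for the myopic problem with any number. Their induction stopped at three products, where it requires sums of inverse M-matrices to be inverse M-matrices.

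One might hope that a better induction hypothesis would finish the argument, or that some weaker rule would replace Property D. We show that neither hope can be met in this model. With three products, a base-stock level can rise with the overstock of a substitute, rise at any rate, oscillate, or follow any prescribed continuous curve as closely as we like. This holds for each fixed demand model in a broad class, even when the cross-price effects are tiny.

The effect begins with a simple chain. Extra stock of product 1 makes a future discount on product 1 more likely, so the firm buys less of product 3. Having less of product 3 makes a discount on product 3 less likely, so the firm buys more of product 2. Under uncertainty the two links can operate in different scenarios, and then no direct effect need offset them. Our main task is to show that later replenishments can amplify this small effect without bound and give it any shape.

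Section 3 describes the model, and Section 4 states the results on policies and value functions. Section 5 introduces a class of attainable cost functions and shows that it is closed under addition. Section 6 uses that closure to construct arbitrary responses. Section 7 concludes. All proofs are in the Appendix.

## 2 Related Literature

For one product, Federgruen and Heching (1999) proved that a base-stock list-price policy is optimal. For two substitutes, Zhu and Thonemann (2009) and Ceryan et al. (2013) characterized optimal pricing and replenishment. Chen et al. (2013) gave a general theorem on the preservation of supermodularity with two-dimensional parameters.

For more products, the known monotonicity results rest on added structure. Ignall and Veinott (1969) used a substitute property to establish the optimality of myopic policies. Song and Xue (2007) gave conditions on the Hessian of the objective. A later journal treatment of their model (*Manufacturing & Service Operations Management*, doi:10.1287/msom.2022.0227) also gives sufficient conditions for decreasing base-stock levels. Chen and Li (2021, 2024) showed that M♮-convexity and S-convexity yield nonincreasing optimal solutions and applied this to inventory models. Such classes are known not to be closed under addition (see Murota 2003 for M♮-convexity). That fact blocks a method of proof, but it does not say which policies occur. We determine this for the map from overstocks to base-stock levels.

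Our theorems are in the spirit of the indeterminacy results for excess demand (Sonnenschein 1972, Mantel 1974, Debreu 1974). The closest precedent is Boldrin and Montrucchio (1986), who showed that every smooth map is the policy of a concave growth model with a small discount factor. We borrow their device of an objective $\frac12y^2-y\varphi(x)$ made convex by a large term in $x$. They are free to choose the one-period return. In our first theorem the revenue function is fixed, the inventory costs are linear, and the objective has to be produced by the dynamics. We also use the classical density of exponential ridge functions (see Pinkus 1999).

## 3 Demand Model and Preliminaries

We write $e_j$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $|\cdot|$ for the Euclidean norm. Vector inequalities hold in every coordinate. Convergence of functions means locally uniform convergence.

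### 3.1 The Dynamic Program

We use the additive ("Additive-I") model of Song and Xue. The products are $\mathcal J=\{1,\dots,J\}$. In period $t\le T$ the firm raises its inventory from $x$ to $y\ge x$ and chooses market shares $q$ in a compact convex set $Q$. The shares determine prices $p(q)$, and the revenue rate $r(q)=p(q)\cdot q$ is continuous and concave.

Demand is $\mu_tq+\varepsilon_t$, where $\mu_t$ is the market size and the errors $\varepsilon_t$ have mean zero and are independent over time. The unit purchase, holding and backorder costs are $c_t$, $h$ and $b$. The discount factor is $\beta\in(0,1]$.

Let $s=y-\mu_tq$. The optimal profit, net of the purchase value of the initial stock, satisfies $V_{T+1}=0$ and

$$V_t(x)=\max_{y\ge x,\ q\in Q}G_t(y,q),$$

where

$$\begin{aligned}G_t(y,q)={}&\mu_t\big(\beta r(q)-c_t\cdot q\big)+(\beta c_{t+1}-c_t)\cdot s\\&-E\big[h\cdot(s-\varepsilon_t)^++b\cdot(s-\varepsilon_t)^-\big]+\beta EV_{t+1}(s-\varepsilon_t).\end{aligned}\tag{1}$$

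The function $G_t$ is concave, and $V_t$ is concave and nonincreasing. We mostly work with the convex cost

$$\Gamma_t(y)=-\max_{q\in Q}G_t(y,q).$$

Split $\mathcal J$ into $\mathcal L^+$ and $\mathcal L^-$. The *base-stock levels* given the overstock $x_{\mathcal L^+}$ are the minimizers of $\Gamma_t$ subject only to $y_{\mathcal L^+}=x_{\mathcal L^+}$. Property D says that their $\mathcal L^-$ coordinates are nonincreasing in $x_{\mathcal L^+}$.

### 3.2 Substitution

**Definition 1.** An interior point $q^\circ$ of $Q$ is *regular* if the following hold.

(a) $r$ is twice continuously differentiable near $q^\circ$, $\nabla r(q^\circ)>0$, and $\nabla^2r(q^\circ)$ is negative definite.

(b) The matrix $M(q^\circ)=[-\nabla^2r(q^\circ)]^{-1}$ has nonpositive off-diagonal entries.

(c) The graph joining $i$ and $k$ whenever $M_{ik}<0$ is connected.

Condition (b) is Song and Xue's Assumption 3, imposed at a single point. Condition (c) excludes products that split into unrelated groups. At a regular point $M$ is an irreducible nonsingular M-matrix, so every entry of $M^{-1}$ is positive (Berman and Plemmons 1994, Chapter 6). The point $q^\circ$ is the best static share vector when the purchase cost is $\beta\nabla r(q^\circ)$.

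In both special cases below, $Q$ is the set of nonnegative share vectors with nonnegative prices.

*Linear demand.* Let $q=a-Up$, with $a>0$ and $U$ a symmetric irreducible nonsingular M-matrix. Then $M=U/2$, and all small positive share vectors are regular.

*Logit demand.* Let $S=\sum_jq_j$ and $p_j=\Theta_j+\ln(1-S)-\ln q_j$. Then

$$\frac{\partial r}{\partial q_j}=p_j-\frac1{1-S},\qquad M(q)=\mathrm{Diag}(q)-(2-S)\,qq^{\mathsf T}.\tag{2}$$

All small positive share vectors are regular. Any given $q>0$ with $S<1$ is regular once the qualities $\Theta_j$ are large enough.

## 4 Optimal Policies and Value Functions

**Theorem 1.** *Let $J\ge3$. Fix a demand model with a regular point $q^\circ$, a discount factor $\beta$, purchase costs $c_t\equiv\beta\nabla r(q^\circ)$, and holding costs $h>0$. Let $\mathcal L^+,\mathcal L^-$ be any partition of $\mathcal J$ into nonempty sets. Let $\varphi:[-1,1]^{\mathcal L^+}\to\mathbb R^{\mathcal L^-}$ be continuous, and let $\eta\in(0,1)$.*

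*Then there are a horizon $T$, market sizes $\mu_t=\mu\beta^t$, a backorder cost $b$, errors $\varepsilon_{jt}$ independent across both $j$ and $t$, and a vector $\bar x$, such that the following hold for every $\xi\in[-1,1]^{\mathcal L^+}$.*

*(a) All first-period base-stock levels $y^*$ given the overstock $\bar x_{\mathcal L^+}+\xi$ satisfy*

$$\big|y^*_{\mathcal L^-}-\bar x_{\mathcal L^-}-\varphi(\xi)\big|<\eta .$$

*(b) Suppose that $x_{\mathcal L^+}=\bar x_{\mathcal L^+}+\xi$ and $x_{\mathcal L^-}\le\bar x_{\mathcal L^-}+\varphi(\xi)-\eta\mathbf 1$. Then the optimal first-period decisions are exactly to order nothing in $\mathcal L^+$ and to raise $\mathcal L^-$ to such a $y^*$.*

*(c) The errors satisfy $\varepsilon_{jt}\ge-\eta\mu_t$. From the states in (b), with probability at least $1-\eta$, the optimal shares stay within $\eta$ of $q^\circ$ in all periods.*

*The errors can be taken to have finite support, or to have smooth compactly supported densities.*

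Part (c) shows that the result does not come from negative demand or from price limits. Demand is positive whenever all shares exceed $\eta$, and the optimal shares remain near an interior point with high probability. Without discounting, the error distributions are the only data that change over time.

**Corollary 1.** *For every demand model and costs as in Theorem 1, there is an instance in which*

*(a) Property D fails in period 1;*

*(b) $V_1$ is not submodular; and*

*(c) at some state it is optimal to order a product whose inventory already exceeds its level at every unconstrained minimizer of $\Gamma_1$.*

By (c), the Pooling Algorithm of Song and Xue, which they state under Property D, can return the wrong not-to-order list without that assumption.

Song and Xue's Propositions 7 and 8 establish Property D for two products under their smoothness conditions, so three is the exact threshold. For linear demand with a symmetric but reducible $U$, the problem separates over the components of the substitution graph. The dividing line is then whether some component contains three products.

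For logit demand, the value function is arbitrary as well.

**Theorem 2.** *Let $n\ge1$, $J=n+2$, $\beta\in(0,1]$ and $\eta>0$. Let $W:\mathbb R^n\to\mathbb R$ be concave and nonincreasing. There is a logit instance, with suitable qualities, time-varying purchase costs, and errors independent across products and periods, such that*

$$\left|\frac{V_1(\bar x+z)-C}{\delta}-W(z_1,\dots,z_n)\right|\le\eta\qquad\text{for all }z\in[-1,1]^J,$$

*for some vector $\bar x$ and numbers $C$ and $\delta>0$.*

Consider any inequality between values of $V_1$ that is unaffected by translation, positive scaling and passage to limits. If it holds for logit instances with any number of products, then by Theorem 2 it already follows from concavity and monotonicity.

Both theorems concern what can be proved about exact optima. The instances have long horizons and rare large orders. The window of inventories is small relative to mean demand, and so is the profit at stake. We make no claim about typical instances or about identically distributed errors.

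## 5 Attainable Cost Functions

### 5.1 A Reduced Model

Near a regular point, a price change has an approximately quadratic cost. Rare large orders turn linear inventory costs into arbitrary piecewise linear ones. This suggests a reduced model, which we connect to (1) in Proposition 2.

We treat two settings together, each with a family $\mathcal M$ of matrices.

* **Setting A:** the data of Theorem 1 are fixed, and $\mathcal M=\{M(q^\circ)\}$.
* **Setting B:** demand is logit, and $\mathcal M$ consists of all matrices (2) with $q>0$ and $S<1$.

In either setting, fix one $M\in\mathcal M$. For a finite convex function $f$ on $\mathbb R^J$ and a positive semidefinite matrix $A$, put

$$P_Af(x)=\min_z\big\{f(x-A^{1/2}z)+\tfrac12|z|^2\big\}.$$

For invertible $A$ this equals $\min_w\{f(x-w)+\frac12w\cdot A^{-1}w\}$. We use five operations.

* **Holding:** add $g(x)=\sum_jg_j(x_j)$, where each $g_j$ is convex and piecewise linear with finitely many pieces. This includes adding affine functions.
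* **Pricing:** apply $P_{\tau M'}$, with $\tau>0$ and $M'\in\mathcal M$.
* **Ordering:** form $Of(x)=\min_{y\ge x}f(y)$. This is *allowed* if the minimizers form a nonempty bounded set. The condition does not depend on $x$, since it says that $f$ has no nonzero nonnegative direction of recession.
* **Shock:** form $Nf(x)=(1-\pi)f(x)+\pi f(x-Be_1)$, with $\pi\in[0,1)$ and $B\ge0$.
* **Translation:** form $f(\cdot+v)$.

Only product 1 receives shocks. This is what will keep the errors independent across products.

A *program* is a finite sequence of these operations applied to the zero function, with all orderings allowed. Its *risk* is the sum of its shock probabilities. Its *output* is convex and Lipschitz.

**Definition 2.** The class $\mathcal C$ of *attainable* functions consists of the limits of program outputs whose risks tend to zero.

For affine $\ell$ and $\lambda>0$, direct calculation gives

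$$P_A(f+\ell)=\ell+(P_Af)(\cdot-A\nabla\ell)+\text{const},\qquad N(f+\ell)=Nf+\ell+\text{const},\tag{3}$$

$$P_AP_{A'}=P_{A+A'},\qquad P_{\lambda A}(f/\lambda)=(P_Af)/\lambda .\tag{4}$$

If $f$ is $C$-Lipschitz, then so are $P_Af$, $Of$ and $Nf$. Moreover, the optimal displacement $w$ in $P_Af$ lies in $A\,\partial f(x-w)$, and

$$|w|\le C\|A\|,\qquad 0\le f-P_Af\le\tfrac12C^2\|A\|.\tag{5}$$

**Lemma 1.** *Let convex functions $\Phi_n$, with values in $(-\infty,\infty]$, converge pointwise to a finite function $\Phi$. Then they converge locally uniformly. Suppose the minimizers of $\Phi$ over a closed convex set are nonempty and bounded. Then for large $n$ the minimizers of $\Phi_n$ over that set exist and are uniformly bounded. The minimum values converge, and every cluster point of minimizers minimizes $\Phi$.*

Consequently all five operations are continuous, and $P_Af$ is jointly continuous in $f$ and $A$. In particular, $P_Af\to f$ as $A\to0$. An ordering allowed for a limit function is eventually allowed along the sequence.

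### 5.2 Closure and Realization

The Bellman equation averages translates of a single function. We need to add two *different* functions. The first step is to use prices to turn a shock to one product into a shock to all of them.

**Lemma 2.** *Let $f$ be a program output, $\pi\in(0,1)$, $\rho>0$ and $v>(2\rho+2)\mathbf 1$. On $[-\rho,\rho]^J$, the function $(1-\pi)f(x)+\pi f(x-v)$ is a uniform limit of program outputs whose risk exceeds that of $f$ by $\pi$.*

A common shock creates two branches. In one branch, inventories stay so high that holding costs are linear and nothing is ordered. The other branch can then run a separate program while the first waits. This gives the main closure result. Write $S_jF(x)=\min_{t\in\mathbb R}F(x+te_j)$.

**Proposition 1.** *The class $\mathcal C$ is closed under limits, sums and positive multiples, and it contains all separable finite convex functions. It is invariant under $P_A$ whenever $A$ is a limit of matrices $\tau M'$ with $M'\in\mathcal M$. If $F\in\mathcal C$ and $F(x+te_j)\to\infty$ as $|t|\to\infty$, then $S_jF\in\mathcal C$.*

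In particular, we may *freeze* a coordinate. Replacing $x_k$ by $0$ in $F\in\mathcal C$ gives $\lim_{\lambda\to\infty}S_k(F+\lambda x_k^2)$, which is attainable.

**Proposition 2.** *Let $F\in\mathcal C$ and $\rho,\eta>0$. There are an instance of (1), a vector $\bar x$, and numbers $C$ and $\delta>0$ such that*

$$\big|\delta^{-1}\big(\Gamma_1(\bar x+z)-C\big)-F(z)\big|\le\eta\qquad\text{on }[-\rho,\rho]^J .$$

*The instance has $\mu_t=\mu\beta^t$ and errors $\varepsilon_{jt}\ge-\eta\mu_t$ that are independent across $j$ and $t$. The errors can have finite support or smooth compactly supported densities.*

*In Setting A, the instance uses the given $r$, $Q$, $c$ and $h$. If, in addition, the first-period inventory after ordering lies in $\bar x+[-\rho,\rho]^J$, then with probability at least $1-\eta$ all optimal shares are within $\eta$ of $q^\circ$.*

## 6 From Substitutes to Arbitrary Responses

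Write $\langle K\rangle(x)=\frac12x\cdot Kx$, and let $\mathcal K$ be the cone of symmetric matrices $K$ with $\langle K\rangle\in\mathcal C$. For $\mathcal N\subseteq\mathcal J$, let $I_{\mathcal N}$ be the diagonal matrix with ones on $\mathcal N$ and zeros elsewhere.

**Proposition 3.** *Let $J\ge3$ and $\mathcal N\subseteq\mathcal J$. Every symmetric matrix supported on $\mathcal N\times\mathcal N$ and close enough to $I_{\mathcal N}$ belongs to $\mathcal K$.*

Thus any two products can be made to behave as weak substitutes or as weak complements.

**Example 1.** Suppose $J=3$ and $M^{-1}=I+\mathbf 1\mathbf 1^{\mathsf T}$. Let one scenario involve only products 1 and 3, and another only products 2 and 3. Their Hessians add:

$$\begin{pmatrix}2&0&1\\0&0&0\\1&0&2\end{pmatrix}+\begin{pmatrix}0&0&0\\0&2&1\\0&1&2\end{pmatrix}=\begin{pmatrix}2&0&1\\0&2&1\\1&1&4\end{pmatrix}.$$

Given $x_1$, the best levels are $y_3=-2x_1/7$ and $y_2=x_1/7$. The level of product 2 rises with the stock of product 1.

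To amplify the effect, single out a product $j$ and give it a negligible cost, so that it absorbs demand shifts without causing any. Take a neighbor $i$ of $j$ and a third product $k$. The firm alternates between two actions. It orders $i$ as a complement of $k$, and it then discounts $i$ to sell some of that stock. Each discount diverts demand from $j$, and none of them reduces the stock of $k$. The leftover of $j$ therefore accumulates an arbitrarily large multiple of the initial stock of $k$. Nonlinear costs on this leftover produce ridge functions, and their sums produce everything else.

Let $\mathcal D_j$ be the closure of the set of differences $F-\Omega$, where $F\in\mathcal C$ and $\Omega$ is continuous and does not depend on $x_j$. Subtracting $\Omega$ has no effect on the best choice of $x_j$.

**Proposition 4.** *Let $J\ge3$. For every $j$ and every continuous function $\varphi$ of the other coordinates $x_{-j}$,*

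$$\tfrac12x_j^2-x_j\varphi(x_{-j})\in\mathcal D_j .$$

Under logit demand more is possible. When two products share almost the whole market, prices move demand between them almost one for one.

**Proposition 5.** *In Setting B with $J\ge3$, every finite convex function of $x_1,\dots,x_{J-2}$ belongs to $\mathcal C$.*

Theorems 1 and 2 follow by combining Propositions 4 and 5 with Proposition 2.

## 7 Concluding Remarks

The two-product limit on monotonicity results for this model comes from the model itself. With a third product connected by substitution, optimal base-stock levels can approximate any continuous function of the overstock levels. Under logit demand with two spare products, value functions can approximate any concave nonincreasing function. A general monotonicity theorem for three or more products therefore has to restrict the randomness, the horizon or the costs. Assuming that cross-price effects are small is not enough.

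We do not know whether one spare product suffices in Theorem 2, or how fast the horizon must grow with the complexity of $\varphi$. It would also be useful to bound the profit lost by imposing Property D where it fails.

## Appendix

### Proof of Lemma 1

For large $n$, $\Phi_n$ is finite at the vertices of a given cube, and hence on the cube. Pointwise convergence of finite convex functions on an open convex set is locally uniform (Rockafellar 1970, Theorem 10.8).

Take a ball centered at a minimizer of $\Phi$, with all minimizers in its interior. On the feasible part of its boundary, $\Phi$ exceeds its minimum by a positive margin. For large $n$, $\Phi_n$ is therefore larger there than at the center. By convexity, the same holds at feasible points outside the ball. Uniform convergence on the ball gives the remaining claims. ∎

### Proof of Lemma 2

Since $M^{-1}e_1>0$, we can choose $B>0$ so large that $\nu=M^{-1}(Be_1-v)>0$. For $\tau>0$, define

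$$g(s)=\tau^{-1}\sum_j\nu_j(-v_j/2-s_j)^+,\qquad u=P_{\tau M}(f+g).$$

On $\{s>-v/2\}$ we have $g=0$. On $\{s<-v/2\}$, $g$ equals an affine function $\ell$ with $\tau M\nabla\ell=v-Be_1$. Let $x\in[-\rho,\rho]^J$, and take $\tau$ small enough that the displacement bound (5) for $f$ is less than one.

The point $s=x-w$ that attains $P_{\tau M}f(x)$ lies in the open set $\{s>-v/2\}$. It is thus a local minimizer of the convex problem defining $u(x)$, and hence a global one. So $u(x)=P_{\tau M}f(x)$.

Similarly, the point that attains $P_{\tau M}(f+\ell)(x-Be_1)$ is within distance one of $x-v$. It lies in $\{s<-v/2\}$, so by (3),

$$u(x-Be_1)=P_{\tau M}f(x-v)+\text{an affine function of }x .$$

Apply the shock with parameters $\pi$ and $B$ to $u$, and subtract the affine term. On the cube, the output is $(1-\pi)P_{\tau M}f(x)+\pi P_{\tau M}f(x-v)$. Now let $\tau\to0$ and use (5). ∎

### Proof of Proposition 1

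*Step 1: Elementary closure.* A diagonal argument gives closure under limits. Equation (4) gives closure under positive multiples. By Lemma 1, $\mathcal C$ is invariant under translations, allowed orderings, the stated maps $P_A$, and the addition of separable convex functions.

*Step 2: Minimizing over a coordinate.* Let $\sigma(x)=\sum_{k\ne j}x_k$. Fix $x$, and let $t^*$ minimize $F(x+te_j)$. There is a subgradient $p$ of $F$ at $x+t^*e_j$ with $p_j=0$. For $L>\max(|p|,|t^*|)$ and $u\ge0$,

$$F(x-Le_j+u)+L\sigma(u)\ge S_jF(x)+\sum_{k\ne j}(L+p_k)u_k .$$

Equality holds at $u=(L+t^*)e_j$. The minimizers of the left side therefore have $\sigma(u)=0$, and they form a bounded set. Thus ordering is allowed for $F+L\sigma$, and

$$O(F+L\sigma)(x-Le_j)-L\sigma(x)=S_jF(x).$$

For large $L$ the left side, as a function of $x$, is in $\mathcal C$. Letting $L\to\infty$ gives $S_jF\in\mathcal C$.

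*Step 3: Sums.* Let $f$ and $f'$ be program outputs, and let $f$ be $C$-Lipschitz. Fix $\pi\in(0,1)$. Take the program for $f'$, divide every holding function by $\pi$, and multiply every pricing matrix by $\pi$. Call the resulting sequence of operations $\Pi$. By (4), $\Pi(0)=f'/\pi$, and the risk is unchanged.

Choose $L$ larger than $C+1$ plus the sum of the Lipschitz constants of the holding functions in $\Pi$. For $R>0$, consider

$$f(x-R\mathbf 1)+L\,\mathbf 1\cdot x+2L\sum_j(R/2-x_j)^+ .$$

This function decreases in $x_j$ below $R/2$ and increases above it, with slopes bounded away from zero. Ordering is therefore allowed, and it replaces each $x_j$ by $\max(x_j,R/2)$. Let $u_R$ be the result, with a constant subtracted so that $u_R=0$ on $\{x\le(R/2)\mathbf 1\}$. As $R\to\infty$,

$$u_R\to0,\qquad u_R(\cdot+R\mathbf 1)-\text{const}\to f+L\,\mathbf 1\cdot x .$$

Here and below, the constants may depend on $R$. Put $F_R=\Pi(u_R)$. By continuity, all orderings are allowed for large $R$, and

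$$F_R\to f'/\pi .\tag{6}$$

Next we examine $F_R$ near $R\mathbf 1$. Translation by $R\mathbf 1$ commutes with every operation except holding, where it replaces $g$ by $g(\cdot+R\mathbf 1)$. Up to constants, the latter converges to a linear function. Replace each $g$ in $\Pi$ by this linear function, and apply the resulting operations to $f+L\,\mathbf 1\cdot x$.

By (3) and induction, every intermediate function has the form $\tilde f(\cdot-v)+\ell$. Here $\tilde f$ is obtained from $f$ by the pricing and shock operations performed so far, so it is $C$-Lipschitz. The function $\ell$ is affine, with all slopes greater than $C+1$. Every ordering is therefore allowed and changes nothing. Let $\tilde f$ and $v$ be the final values, and put $v_R=R\mathbf 1+v$. Continuity gives

$$F_R(\cdot+v_R)-\text{const}\to\tilde f+\text{an affine function}.\tag{7}$$

By (5), a pricing operation with matrix $\pi A$ changes a $C$-Lipschitz function by at most $\frac12C^2\pi\|A\|$. A shock with probability $\pi'$ changes it by a $2C\pi'$-Lipschitz function. Summing these changes shows that, on $[-\rho,\rho]^J$,

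$$|\tilde f-f-\text{const}|\le\tfrac12C^2\pi\sum\|A\|+2C\rho\sqrt J\,\mathrm{risk}(f'),\tag{8}$$

where the sum runs over the pricing matrices in the program for $f'$.

For large $R$, Lemma 2 applies to $F_R(\cdot+v_R)$ with the vector $v_R$. It gives outputs that approximate $(1-\pi)F_R(x+v_R)+\pi F_R(x)$ on the cube. By (6) and (7), after we remove an affine function, these approximate $(1-\pi)\tilde f+f'$. Their risk is $\mathrm{risk}(f)+\mathrm{risk}(f')+\pi$.

Now let $F,F'\in\mathcal C$ and fix a cube. First choose $f$ close to $F$, with small risk. Next choose $f'$ close to $F'$, with both $\mathrm{risk}(f')$ and $C\cdot\mathrm{risk}(f')$ small. Then choose $\pi$ small, and finally $R$ large. By (8), the outputs are arbitrarily close to $F+F'$ on the cube and have arbitrarily small risk. ∎

### Proof of Proposition 2

*Step 1: Arranging a program into periods.* We claim that $F$ is a limit of translates of functions $\hat f_1$ generated by recursions of the form

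$$f_{T+1}=0,\qquad\hat f_t=P_{\tau M_t}\big(g_t+Ef_{t+1}(\cdot-\hat\varepsilon_t)\big),\qquad f_t=O\hat f_t\quad(t\ge2).\tag{9}$$

Here $M_t\in\mathcal M$, each $g_t$ is a holding function, and all orderings are allowed. Each $\hat\varepsilon_t$ is a mean-zero multiple of $e_1$ taking at most two values.

Take a program whose output is close to $F$. Insert $P_{\tau M}$ before every operation and at the end. Replace each original $P_{\tau'M'}$ by $\lceil\tau'/\tau\rceil$ copies of $P_{\tau M'}$. By (4) and Lemma 1, for small $\tau$ the orderings remain allowed and the output changes little.

At most one other operation now lies between two consecutive pricing operations. Pad each gap so that it contains an ordering, a shock and a holding operation, in that order. A missing shock or holding operation is supplied by $\pi=0$ or $g=0$. A missing ordering is supplied by the identity

$$f=O(f+L\,\mathbf 1\cdot x)-L\,\mathbf 1\cdot x,$$

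which holds when $L$ exceeds the Lipschitz constant of $f$. By (3), the two linear terms can be moved into the neighboring holding operations, at the cost of a translation and a constant. Centering a shock is also a translation. All translations can be moved to the end, since this only translates the holding functions. This proves the claim.

It remains to realize a fixed recursion (9). The final translation will be absorbed into $\bar x$.

*Step 2: The instance.* Choose $q_t$ with $M(q_t)=M_t$. Set $c_t=\beta\nabla r(q_t)$ and $c_{T+1}=c_T$, and put $\bar h_t=c_t-\beta c_{t+1}+h$.

In Setting A we take $q_t=q^\circ$, and $\bar h_t>0$ automatically. In Setting B we first choose the qualities large enough that all the $q_t$ are regular. We then choose $h$ large enough that all $\bar h_t>0$.

For small $\delta>0$, set

$$\mu_t=\beta^t\tau/\delta,\qquad\delta_t=\delta\beta^{1-t},\qquad b=\delta^{-2}\mathbf 1 .$$

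Define reference inventories by

$$\bar s_T=\delta^{-1}\mathbf 1,\qquad\bar x_t=\bar s_t+\mu_tq_t,\qquad\bar s_{t-1}=\bar x_t .$$

Their coordinates are at least $1/\delta$ and are $O(1/\delta)$.

Fix $j$ and $t$, and write the $j$th component of $g_t$ as

$$g_{jt}(z)=\text{const}+\sigma z+\sum_{l\ge1}n_l(z_l-z)^+,\qquad n_l>0 .$$

Put $m_l=\delta_tn_l$ and $B_l=\bar s_{jt}+z_l$ for $l\ge1$. Also put $m_0=\bar h_{jt}-\delta_t\sigma$ and $B_0=\bar s_{jt}+1/\delta$. For small $\delta$, all the $m_l$ and $B_l$ are positive.

Let $\varepsilon'_{jt}$ equal $B_l$ with probability $m_l/(h_j+b_j)$, for each $l\ge0$. We call these outcomes *large orders*. With the remaining probability, let $\varepsilon'_{jt}$ be distributed as the $j$th coordinate of $\hat\varepsilon_t$. Take these variables independent, and set $\varepsilon_{jt}=\varepsilon'_{jt}-E\varepsilon'_{jt}$.

Large orders have probability $O(\delta^2)$ and size $O(1/\delta)$, so $E\varepsilon'_{jt}=O(\delta)$. The errors are bounded below uniformly in $\delta$, while $\mu_t\to\infty$. Hence $\varepsilon_{jt}\ge-\eta\mu_t$ for small $\delta$.

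*Step 3: Convergence as $\delta\to0$.* By (1),

$$\Gamma_t(y)=\min_{q\in Q}\big\{\mu_t(c_t\cdot q-\beta r(q))+k_t(s)-\beta EV_{t+1}(s-\varepsilon_t)\big\},$$

where

$$k_t(s)=\sum_j\big[\bar h_{jt}s_j+(h_j+b_j)E(\varepsilon_{jt}-s_j)^+\big].$$

For small $\delta$ the function $k_t$ is coercive, so all values are finite and all optima are attained. With suitable constants, define

$$\hat f_t^\delta=\delta_t^{-1}\Gamma_t(\bar x_t+\cdot)-\text{const},\qquad f_t^\delta=-\delta_t^{-1}V_t(\bar x_t+\cdot)-\text{const}=O\hat f_t^\delta .$$

Substitute $y=\bar x_t+z$ and $q=q_t+w/\mu_t$, so that $s=\bar s_t+z-w$. We divide the three terms in $\Gamma_t$ by $\delta_t$ and find their pointwise limits, up to constants.

The first term tends to $\frac12w\cdot(\tau M_t)^{-1}w$. This follows from Taylor's theorem, since $c_t=\beta\nabla r(q_t)$ and $\delta_t\mu_t=\beta\tau$. We give this term the value $+\infty$ when $q\notin Q$.

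For the second term, fix the deviation $z-w$ and let $\delta$ be small. Outcomes other than large orders cause no shortage. The outcome $B_0$ always causes one, and so contributes the slope $-m_0$. Since $\bar h_{jt}-m_0=\delta_t\sigma$, what remains is $g_t(z-w)$ with its kinks displaced by $O(\delta)$. The limit is $g_t(z-w)$.

Since $\beta\delta_{t+1}=\delta_t$, the third term is $Ef^\delta_{t+1}(z-w-\varepsilon_t)$. Assume inductively that $f^\delta_{t+1}\to f_{t+1}$. When there is no large order, $\varepsilon_t$ differs from $\hat\varepsilon_t$ by $O(\delta)$.

When there is a large order, the integrand is $O(1)$ from above, because $f^\delta_{t+1}$ is nondecreasing and the errors are bounded below. It is at least $-O(1/\delta)$, because the subgradients of $f^\delta_{t+1}$ at the origin are bounded. Large orders therefore contribute $O(\delta)$, and the third term tends to $Ef_{t+1}(z-w-\hat\varepsilon_t)$.

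Lemma 1 now gives $\hat f_t^\delta\to\hat f_t$, and also $f_t^\delta\to f_t$ for $t\ge2$. By backward induction, $\hat f_1^\delta\to\hat f_1$. As $\delta_1=\delta$, this is the required approximation.

With probability $1-O(\delta^2)$ there is no large order in any period. On that event, Lemma 1 applied period by period shows that the optimal $z$ and $w$ stay bounded as $\delta\to0$. The optimal shares $q_t+w/\mu_t$ then approach $q_t$.

Finally, we may add to each error an independent mean-zero variable with a smooth density supported on $[-\delta,\delta]$. None of the limits changes. ∎

### Proof of Proposition 3

As $\lambda\to\infty$,

$$P_M\langle\lambda I\rangle=\big\langle(\lambda^{-1}I+M)^{-1}\big\rangle\to\langle M^{-1}\rangle ,$$

so $M^{-1}\in\mathcal K$. For $i\ne k$, let $K^{ik}$ agree with $M^{-1}$ on $\{i,k\}\times\{i,k\}$ and vanish elsewhere. Freezing the other coordinates shows that $K^{ik}\in\mathcal K$. Its $(i,k)$ entry is positive.

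Choose a third product $m$. By Proposition 1, $S_m\langle K^{im}+K^{mk}\rangle$ is attainable. Its matrix is supported on $\{i,k\}\times\{i,k\}$ and has $(i,k)$ entry

$$-\frac{(M^{-1})_{im}(M^{-1})_{mk}}{2(M^{-1})_{mm}}<0 .$$

Scale these two matrices down and add nonnegative diagonal matrices. We obtain a number $\gamma\in(0,1)$ such that, for all $i\ne k$ and $|u|\le\gamma$,

$$I_{\{i,k\}}+u\,(e_ie_k^{\mathsf T}+e_ke_i^{\mathsf T})\in\mathcal K .\tag{10}$$

A symmetric matrix supported on $\mathcal N\times\mathcal N$ and close to $I_{\mathcal N}$ can be written as follows. Take one matrix (10) for each pair in $\mathcal N$, with weight $1/(2|\mathcal N|)$, to match the off-diagonal entries. The remainder is a nonnegative diagonal matrix. ∎

### Proof of Proposition 4

Put $\mathcal N=\mathcal J\setminus\{j\}$, and write $x=(\xi,y)$ with $\xi=x_{\mathcal N}$ and $y=x_j$. By Proposition 1, $\mathcal D_j$ is a closed convex cone.

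*Step 1: Linear substitutions.* We show that $\Psi\in\mathcal D_j$ implies $\Psi\circ Z\in\mathcal D_j$ for the following linear maps $Z$.

(i) $Z=(I+MK)^{-1}$, where $K\in\mathcal K$ is supported on $\mathcal N\times\mathcal N$.

(ii) $Z$ replaces $x_i$ by $ux_k$, where $i,k\in\mathcal N$ are distinct and $|u|\le\gamma$.

Both maps satisfy $Ze_j=e_j$. Composition with them therefore preserves independence of $x_j$, and it suffices to treat $\Psi=F\in\mathcal C$.

For (i), completing the square gives

$$P_{M/\lambda}\big(F+\lambda\langle K\rangle\big)(x)=\lambda P_M\langle K\rangle(x)+\min_z\Big\{F(Zx-z)+\tfrac\lambda2\,z\cdot(K+M^{-1})z\Big\}.$$

The left side is attainable. The first term on the right does not depend on $x_j$. The second tends to $F(Zx)$ as $\lambda\to\infty$.

For (ii), let $K$ be the matrix (10) with $-u$ in place of $u$. Then

$$S_i\big(F+\lambda\langle K\rangle\big)(x)=\tfrac\lambda2(1-u^2)x_k^2+\min_z\Big\{F(Zx+ze_i)+\tfrac\lambda2z^2\Big\},$$

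and the same argument applies. It follows that $\mathcal D_j$ is invariant under composition with any product of such maps.

*Step 2: Amplification.* By connectedness, there is $i\in\mathcal N$ with $M_{ij}<0$. Since $J\ge3$, there is also $k\in\mathcal N\setminus\{i\}$. Apply the following maps to $x$, in order.

First apply (i) with $K$ near $I_{\mathcal N}$, which Proposition 3 permits. Coordinate $i$ becomes $\alpha\cdot\xi$, and coordinate $j$ becomes $y+\alpha'\cdot\xi$ for some vector $\alpha'$. Here, restricting all matrices to $\mathcal N$,

$$\alpha^{\mathsf T}=e_i^{\mathsf T}(I+M_{\mathcal{NN}}K)^{-1}.$$

The derivative of $\alpha^{\mathsf T}$ at $K=I$, in a symmetric direction $\Delta$, is $-v^{\mathsf T}\Delta(I+M_{\mathcal{NN}})^{-1}$. The vector $v^{\mathsf T}=e_i^{\mathsf T}(I+M_{\mathcal{NN}})^{-1}M_{\mathcal{NN}}$ is nonzero, so this derivative is onto. The vectors $\alpha$ obtained in this way thus include a nonempty open set $\mathcal A\subseteq\mathbb R^{\mathcal N}$.

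Next use (ii) to replace $x_k$ by $ux_i=u\,\alpha\cdot\xi$.

Then repeat the following cycle $m$ times. Replace $x_i$ by $\gamma x_k$, and apply (i) with $K=e_ie_i^{\mathsf T}$. The latter map is

$$x\mapsto x-\frac{x_i}{1+M_{ii}}\,Me_i .$$

Put $\theta_l=-M_{li}/(1+M_{ii})$ for $l\ne i$, so that $\theta_j>0$ and $\theta_k\ge0$. One cycle adds $\gamma\theta_jx_k$ to coordinate $j$ and multiplies $x_k$ by $1+\gamma\theta_k\ge1$. After $m$ cycles, coordinate $j$ equals

$$y+\alpha'\cdot\xi+u\,n_m\,\alpha\cdot\xi,\qquad\text{where }\ n_m=\gamma\theta_j\sum_{l=0}^{m-1}(1+\gamma\theta_k)^l\to\infty .$$

By choosing $m$ and $u\in[-\gamma,\gamma]$, we can make $un_m$ any real number. Every finite convex function $\psi(x_j)$ is attainable, so Step 1 gives

$$\psi\big(y+\alpha'\cdot\xi+t\,\alpha\cdot\xi\big)\in\mathcal D_j\qquad\text{for all }t\in\mathbb R,\ \alpha\in\mathcal A .\tag{11}$$

The vector $\alpha'$ depends on $\alpha$ but not on $t$.

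*Step 3: Density.* Let $\lambda>0$ and $\sigma\in\{1,-1\}$. In (11), take $\psi(v)=\lambda e^{\sigma v/\lambda}$ and $t=\sigma\lambda$, and subtract the value at $y=0$. This gives

$$\lambda\,e^{\alpha\cdot\xi}\,e^{\sigma\alpha'\cdot\xi/\lambda}\big(e^{\sigma y/\lambda}-1\big)\in\mathcal D_j .$$

Letting $\lambda\to\infty$, we obtain $\pm y\,e^{\alpha\cdot\xi}\in\mathcal D_j$ for every $\alpha\in\mathcal A$.

The continuous functions $\varphi$ with $\pm y\varphi(\xi)\in\mathcal D_j$ form a closed vector space. Taking repeated difference quotients in $\alpha$ at a point $\alpha_0\in\mathcal A$ shows that this space contains $e^{\alpha_0\cdot\xi}$ times every polynomial. By the Weierstrass theorem it contains every continuous function. Adding $\frac12y^2\in\mathcal C$ completes the proof. ∎

### Proof of Proposition 5

Call $a\in\mathbb R^J$ *good* if $\psi(a\cdot x)\in\mathcal C$ for every finite convex $\psi$ on $\mathbb R$. Unit vectors are good. So are real multiples and limits of good vectors. We use two further rules.

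*Rule 1: If $a$ is good, $a_k=0$ and $i\ne k$, then $a+a_ie_k$ is good.* As $q\to\frac12(e_i+e_k)$, formula (2) gives $M(q)\to\frac14(e_i-e_k)(e_i-e_k)^{\mathsf T}$. Apply $P_A$, with $A=\tau(e_i-e_k)(e_i-e_k)^{\mathsf T}$, to $\psi(a\cdot x)+\lambda x_k^2$. By Proposition 1, the result

$$\min_t\big\{\psi(a\cdot x+a_it)+\lambda(x_k-t)^2+t^2/(2\tau)\big\}$$

is attainable. Let $\tau\to\infty$ and then $\lambda\to\infty$. The limit is $\psi(a\cdot x+a_ix_k)$.

*Rule 2: If $a$ and $a'$ are good and $a'_k=1$, then $a-a_ka'$ is good.* Indeed, as $\lambda\to\infty$,

$$S_k\big(\psi(a\cdot x)+\lambda(a'\cdot x)^2\big)\to\psi\big((a-a_ka')\cdot x\big).$$

Rule 1 makes every $e_i+e_k$ with $i\ne k$ good. With a third index $m$, Rule 2 makes $e_i-e_k=(e_i+e_m)-(e_m+e_k)$ good.

Now let $a$ be good with $a_J=0$, and let $i,k<J$ be distinct. By Rule 1, $a+a_ie_J$ is good. By Rule 2 with $a'=e_J\mp e_k$, so is $a\pm a_ie_k$. Since $J-1\ge2$, the Euclidean algorithm shows that these moves reach, from a multiple of a unit vector, every integer vector with $a_J=0$. Taking multiples and limits, every vector with $a_J=0$ is good.

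Let $\ell_1,\dots,\ell_m$ be affine functions of $x_1,\dots,x_{J-2}$. By what we have just shown and Proposition 1, the function

$$x_{J-1}+2\sum_l(\ell_l-x_{J-1})^+$$

is attainable. Minimizing it over $x_{J-1}$ gives $\max_l\ell_l$. Every finite convex function is a limit of such maxima. ∎

### Proof of Theorem 1

Work in Setting A. Extend $\varphi$ continuously to $\mathbb R^{\mathcal L^+}$. Let $\rho=3+\max|\varphi|$, where the maximum is over the original cube, and put $\mathcal B=[-\rho,\rho]^J$. Choose $\kappa>0$ with $(J+1)\kappa<\eta^2/4$.

For each $j\in\mathcal L^-$, Proposition 4 gives an attainable function that, on $\mathcal B$, is within $\kappa$ of $\frac12z_j^2-z_j\varphi_j(z_{\mathcal L^+})$ plus a function not depending on $z_j$. Freeze its coordinates in $\mathcal L^-\setminus\{j\}$, and sum over $j$. We obtain $F\in\mathcal C$ and a function $\Omega$ such that

$$\Big|F(z)-\tfrac12\big|z_{\mathcal L^-}-\varphi(z_{\mathcal L^+})\big|^2-\Omega(z_{\mathcal L^+})\Big|\le J\kappa\qquad\text{on }\mathcal B .$$

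Add a large multiple of $\sum_{k\in\mathcal L^+}z_k$ to both $F$ and $\Omega$. We may then assume that $F(z)-F(z-e_k)\ge1$ whenever $k\in\mathcal L^+$ and both points lie in $\mathcal B$.

Proposition 2 gives an instance in which $\Gamma=\delta^{-1}(\Gamma_1(\bar x+\cdot)-C)$ is within $\kappa$ of $F$ on $\mathcal B$. Fix $\xi$. The convex function $\Gamma(\xi,\cdot)$ is larger everywhere on the sphere of radius $\eta$ about $\varphi(\xi)$ than at its center, because $\eta^2/2>2(J+1)\kappa$. Its minimizers therefore exist and lie inside that sphere. This proves (a).

At such a minimizer $z$, the function $\Gamma$ has a subgradient $p$ with $p_{\mathcal L^-}=0$. For $k\in\mathcal L^+$,

$$p_k\ge\Gamma(z)-\Gamma(z-e_k)\ge1-2\kappa>0 .$$

Any decision that orders a product in $\mathcal L^+$ is thus strictly worse than $z$. At the states in (b), all these minimizers are feasible, which proves (b). Part (c) and the form of the errors come from Proposition 2, since $\kappa<\eta$. ∎

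### Proof of Corollary 1

By (10), $F(z)=\frac12|z|^2-\gamma z_1z_2$ is attainable. Take a sequence of instances from Proposition 2 whose normalized costs $\Gamma_1$ converge to $F$. By Lemma 1, each of the following strict inequalities for $F$ also holds far enough along the sequence.

For (a), the minimizer of $F$ given $z_1$ has $z_2=\gamma z_1$. This is strictly larger at $z_1=1$ than at $z_1=0$.

For (b), the normalized functions $-V_1$ converge to $OF$. Near $\mathbf 1$ we have $\nabla F>0$, so $OF=F$ there. The mixed differences of $F$ in $z_1$ and $z_2$ are strictly negative, so those of $V_1$ at a fixed small step are strictly positive.

For (c), the unconstrained minimizer of $F$ is $0$. Consider the state $(1,\gamma/2,-1,\dots,-1)$. Product 2 is above its unconstrained level, yet the unique optimal decision is $(1,\gamma,0,\dots,0)$, which orders product 2. ∎

### Proof of Theorem 2

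Work in Setting B. By Proposition 5,

$$F(z)=-W(z_1,\dots,z_n)+\frac{\eta}{2J}\,\mathbf 1\cdot z$$

is attainable. It increases in every coordinate with slope at least $\eta/(2J)$, so ordering is allowed and $OF=F$.

Proposition 2 gives a sequence of logit instances whose normalized costs $\Gamma_1$ converge to $F$. Since $-V_1=O\Gamma_1$, Lemma 1 shows that the normalized functions $-V_1$ converge to $F$ as well. On $[-1,1]^J$ the added linear term has absolute value at most $\eta/2$. Any instance far enough along the sequence therefore satisfies the theorem. ∎
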